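# Multi-Positive and Unlabeled Learning at the Optimal Rate for Every Hypothesis Class

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-positive and unlabeled (MPU) learning, a $k$-class classifier is trained without any labeled example of one class. The original analysis loses a factor $k\sqrt k$ against a fully supervised bound. Later analyses give smaller upper bounds, but do not identify the best rate for a given model. Here we determine the minimax excess misclassification rate up to absolute constants, for all sample sizes and every hypothesis class that satisfies a two-point non-degeneracy condition. The rate is a supervised term plus a detection term, and the latter is governed by a new scale-sensitive dimension. It follows that the exact worst-case order of the factor is $\sqrt{k\log k}$. The logarithm is unavoidable for every learner, even with known uniform class priors.

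## 1 Introduction

Positive and unlabeled (PU) learning addresses classification tasks in which negative examples occur only inside an unlabeled sample. Often there are several positive classes. A recognition system, for example, has labeled images of each registered user, but meets strangers only in unlabeled traffic. It must both detect the strangers and tell the users apart.

The binary problem has been studied extensively. [du Plessis *et al.*, 2014] expressed its risk through the positive and unlabeled distributions. [Niu *et al.*, 2016] compared the resulting bounds with supervised ones, and [Mansouri and Ben-David, 2025] proved upper and lower sample size bounds. [Xu *et al.*, 2017] introduced the MPU problem. For kernel models with $n_i$ examples of the $i$-th positive class and $n_u$ unlabeled examples, their main theorem gives an error bound of order

$$k^2\big(n_1^{-1/2}+\dots+n_{k-1}^{-1/2}+n_u^{-1/2}\big). \tag{1}$$

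For comparable sample sizes, this is $k\sqrt k$ times the corresponding supervised bound. Other risk estimators and Rademacher bounds followed [Shu *et al.*, 2020; Zhang *et al.*, 2020; Li *et al.*, 2025; Zhang *et al.*, 2025].

These MPU results are upper bounds for particular estimators, and a ratio of upper bounds does not measure the cost of the missing labels. Much more is known under full supervision. There the optimal rate with $N$ examples is $\sqrt{d_N/N}+d_{DS}/N$ up to logarithms, where $d_N$ and $d_{DS}$ are the Natarajan and DS dimensions [Cohen *et al.*, 2025; Pabbaraju, 2026].

Here we find the MPU rate with no logarithmic gap. For $n_l$ labeled and $n_u$ unlabeled examples, it is the following quantity, truncated at 1:

$$\sqrt{\frac{d_N}{n_l}}+\frac{d_{DS}}{n_l}+\max_{\ell\ge1}\min\left\{\frac1\ell,\sqrt{\frac{v_\ell}{\min(n_l,n_u)}}\right\}.$$

The *detection dimension* $v_\ell$ measures how freely the model separates the negative class from lists of $\ell$ positive labels. The last term can exceed the others by an unbounded factor even when $n_l=n_u$, so the supervised dimensions do not determine the MPU rate. Our results concern the excess misclassification rate of a new learner, whereas Eq.(1) concerns a surrogate objective. The learner may predict outside the hypothesis class and is not computationally efficient.

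## 2 Problem Formulation

Let $P$ be a distribution on $\mathcal X\times[k]$, where class $k$ is negative. Write $P_X$ for its marginal, $\pi=P(y\ne k)>0$ and $\mu=P(\cdot\mid y\ne k)$. The learner receives $\pi$, $n_l$ examples from $\mu$ and $n_u$ examples from $P_X$, all independent. Put $n=\min(n_l,n_u)$. Fixed class sizes $n_i$ are treated in Section 3.

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. We assume that all maps that occur are measurable.

### 2.1 Multi-Positive and Unlabeled Learning

A hypothesis class $\mathcal H$ is a nonempty set of maps $\mathcal X\to[k]\cup\{*\}$. The value $*$ always counts as an error, which lets us include margin classifiers [Alon *et al.*, 2021]. With $R(f)=P(f(x)\ne y)$, the minimax excess risk is

$$\mathcal M(\mathcal H;n_l,n_u)=\inf_{\hat f}\sup_P\Big(\mathbb E R(\hat f)-\inf_{h\in\mathcal H}R(h)\Big),$$

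where the learner $\hat f$ may be randomized.

A *pattern* on distinct points $x_1,\dots,x_d$ is a vector $(h(x_i))_{i\le d}$ with $h\in\mathcal H$. A *cube* is a product of two-element label sets. A *pseudo-cube* is a nonempty set of vectors in which each vector has, for every $i$, a neighbor differing exactly in coordinate $i$.

Let $d_N$ (respectively $d_{DS}$) be the largest $d$ such that the patterns lying in $[k-1]^d$ on some $d$ points contain a cube (respectively a pseudo-cube). Let $\bar d$ be defined like $d_N$, but with the label $k$ allowed.

**Definition 1.** The *detection dimension* $v_\ell$ is the largest $d$ for which there are points $x_1,\dots,x_d$ and lists $L_1,\dots,L_d\subseteq[k-1]$ of size at most $\ell$ with the following property. For every $I\subseteq[d]$, some $h\in\mathcal H$ has $h(x_i)=k$ for $i\in I$ and $h(x_i)\in L_i$ for $i\notin I$.

A dimension equal to 0 is replaced by 1. We have

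$$d_N\le\min(\bar d,d_{DS}),\qquad d_{DS}\le C\bar d\log k,\qquad v_\ell\le C\bar d\log(2\min(\ell,k)). \tag{2}$$

Indeed, if at most $s$ labels are allowed at each of $d$ points, there are at most $\sum_{i\le\bar d}\binom di\binom s2^i$ patterns [Haussler and Long, 1995]. Definition 1 requires $2^d$ patterns, and by induction on $d$ so does a pseudo-cube.

### 2.2 Candidate Construction

We build classifiers from a *detector* $A\subseteq\mathcal X$ and a *labeler* $g:\mathcal X\to[k-1]$. The classifier $f$ predicts $k$ on $A$ and follows $g$ elsewhere. Identify maps with their graphs and $A$ with $A\times[k]$. The risk identity of [Xu *et al.*, 2017] then reads

$$1-R(f)=P_X(A)-\pi\mu(A)+\pi\mu(g\setminus A). \tag{3}$$

A *menu* of size $\ell$ is a set $L\subseteq\mathcal X\times[k-1]$ whose sections $L(x)$ have at most $\ell$ elements [Brukhim *et al.*, 2022]. We first learn menus. From them we build finite families $\mathcal G_j$ of labelers and $\mathcal A_j$ of detectors at the scales

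$$q_j=\lceil\exp(1.5^j)\rceil,\qquad j\ge0.$$

We will use $q_{j+1}\le2q_j^{3/2}$. For fixed $a,b>0$, we also have $2^{bj^2}=O(q_j^a)$, $\sum_{i\le j}q_i^a=O(q_j^a)$ and $\sum_{i\ge j}q_i^{-a}=O(q_j^{-a})$.

The detectors are the main difficulty. The negative mass in Eq.(3) is a difference of two terms, so its estimate fluctuates even on regions with no negative examples. Successive detectors must therefore be close under $P_X$, including on regions where the best hypothesis is never correct.

### 2.3 Selection of the Classifier

Given an integer $\ell\ge1$, set

$$\varepsilon=\sqrt{\frac{d_N}{n_l}}+\frac{d_{DS}}{n_l}+\frac1\ell+\sqrt{\frac{v_\ell}{n}},\qquad \lambda_j=\varepsilon q_j^{1/4}. \tag{4}$$

Let $J\ge1$ be the largest index with $q_J\le c_0\varepsilon^{-2}$, where $c_0$ is a sufficiently small absolute constant. If there is none, the learner returns any classifier.

A *chain* $\mathbf c$ consists of $A_j\in\mathcal A_j$ and $g_j\in\mathcal G_j$ for $j\in[J]$. Its classifier $f_{\mathbf c}$ is given by $(A_J,g_J)$. Put $G_j=g_j\setminus A_j$ and $A_0=G_0=\emptyset$. Using empirical measures on held-out data, we score the chain by

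$$\begin{aligned}\hat V(\mathbf c)={}&\hat P_X(A_J)-\pi\hat\mu(A_J)+\pi\hat\mu(G_J)\\&-\sum_{j=1}^J\lambda_j\Big[(\hat P_X+\pi\hat\mu)(A_j\triangle A_{j-1})+\pi\hat\mu(G_j\triangle G_{j-1})\Big].\end{aligned} \tag{5}$$

**Algorithm 1** (Chained MPU learning)

1. Split the labeled data into three nearly equal parts and the unlabeled data into two.
2. From the first labeled part, compute the menus $L_1,L_2,\dots$ of Lemma 2.
3. On the second labeled part, apply Lemma 1 with $L=L_{q_i}$ and $q=q_i$ for each $i\in[J]$. Let $\mathcal G_j$ be the union of the first $j$ outputs.
4. From $L_\ell$ and the first unlabeled part, compute the families $\mathcal A_j$ of Lemma 3.
5. On the remaining data, maximize Eq.(5). Return the classifier $\hat f$ of a maximizing chain.

## 3 Theoretical Analysis

We first state the guarantees for the three constructions and then the error bounds. The proofs are in Appendices A–F.

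**Lemma 1** (Labelers). *Fix a menu $L$ of size $\ell$ and an integer $q\ge1$. From $2d_Nq$ labeled examples one can compute a family $\mathcal G$ of labelers such that, for every $h\in\mathcal H$,*

$$\log|\mathcal G|\le Cd_N\log^2(eq\ell),\qquad \mathbb E\min_{g\in\mathcal G}\mu\big((h\cap L)\setminus g\big)\le\frac{C\log^2(eq\ell)}q.$$

**Lemma 2** (Menus). *Let $m\ge4d_{DS}$. From $5m$ labeled examples one can compute menus $L_\ell$ of size $\ell$, for all $\ell\ge1$, such that for every $h\in\mathcal H$,*

$$\mathbb E\,\mu(h\setminus L_\ell)\le C\Big(\frac1\ell+\sqrt{\frac{d_N}m}+\frac{d_{DS}}m\Big).$$

**Lemma 3** (Detectors). *Fix a menu $L$ of size $\ell$ and $J\ge1$. From $Cv_\ell q_J$ unlabeled examples one can compute families $\mathcal A_1,\dots,\mathcal A_J$ with $\log|\mathcal A_j|\le Cv_\ell q_j^{1/8}$ and the following property. For every $h\in\mathcal H$ there are random $A_j\in\mathcal A_j$ such that, with $A_0=\emptyset$,*

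$$\mathbb E\,P_X(A_j\triangle A_{j-1})\le Cq_j^{-1/2},\qquad \mathbb E\,\xi\le Cq_J^{-3/4},$$

*where $\xi=P_X(h(x)=k,\ x\notin A_J)+P_X(h(x)\in L(x),\ x\in A_J)$. The $A_j$ depend only on $h$, $P$, $L$, these examples and auxiliary randomness.*

These lemmas lead to the upper bound.

**Theorem 1.** *For every $\mathcal H$, $P$, $n_l$, $n_u$ and $\ell$, Algorithm 1 satisfies*

$$\mathbb E\Big[R(\hat f)-\inf_{h\in\mathcal H}R(h)\Big]_+\le C\left(\sqrt{\frac{d_N}{n_l}}+\frac{d_{DS}}{n_l}+\frac1\ell+\sqrt{\frac{v_\ell}{n}}\right).$$

By Markov's inequality, the same order holds at any fixed confidence level.

Theorem 1 also applies to the sampling scheme of Eq.(1), in which the class priors $\pi_i$ are known and $n_i$ examples are drawn from class $i$. Take $n_l=\lfloor e^{-2}\min_{i<k}\pi n_i/\pi_i\rfloor$. Draw $n_l$ labels with probabilities $\pi_i/\pi$, and attach to each an unused example of that class. Class $i$ runs out with probability at most $\binom{n_l}{n_i}(\pi_i/\pi)^{n_i}\le e^{-n_i}$. The bound therefore holds with the extra term $\sum_{i<k}e^{-n_i}$.

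The next theorem shows that no term can be improved, whichever class is given.

**Theorem 2.** *For every $\mathcal H$ and $\ell$, the risk $\mathcal M(\mathcal H;n_l,n_u)$ is at least $c$ times each of*

$$\min\{1,\sqrt{d_N/n_l}\},\qquad\min\{1,d_{DS}/n_l\},\qquad\min\{1/\ell,\sqrt{v_\ell/n}\},$$

*provided that the dimension in that expression is at least 2.*

Combining the two bounds gives our main result.

**Theorem 3.** *For every $k$, every $\mathcal H$ with $v_2\ge2$, and all $n_l,n_u\ge1$,*

$$\mathcal M(\mathcal H;n_l,n_u)\asymp\min\left\{1,\ \sqrt{\frac{d_N}{n_l}}+\frac{d_{DS}}{n_l}+\max_{\ell\ge1}\min\Big\{\frac1\ell,\sqrt{\frac{v_\ell}{n}}\Big\}\right\}. \tag{6}$$

The condition $v_2\ge2$ involves only two points, and the upper bound does not need it. Some condition is necessary: if $k=2$ and $\mathcal H$ consists of the two constant maps, then $\pi$ already reveals the better one.

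We can now compare MPU learning with the best supervised method for the same class. Let $\mathcal M_{\rm sup}(\mathcal H,N)$ be the minimax excess risk given $N$ independent examples from $P$. Let $\mathcal M_{\rm eq}(\mathcal H,m)$ be the minimax excess risk in the scheme of Eq.(1) with $n_1=\dots=n_{k-1}=n_u=m$.

**Theorem 4.** *Let $k\ge5$. Taking suprema over all $m$ and all classes in which two hypotheses give different labels in $[k]$ to some point,*

$$\sup_{\mathcal H,m}\frac{\mathcal M_{\rm eq}(\mathcal H,m)}{\mathcal M_{\rm sup}(\mathcal H,km)}\asymp\sqrt{k\log k},\qquad \sup_{\mathcal H,m}\frac{\mathcal M(\mathcal H;m,m)}{\mathcal M_{\rm sup}(\mathcal H,2m)}\asymp\sqrt{\log k}.$$

The first ratio is the exact replacement for $k\sqrt k$. The upper halves of Theorem 4 could also be derived from classical uniform convergence [Daniely *et al.*, 2015]. Such an argument cannot show whether the logarithm is needed, and Theorem 3 settles that question class by class.

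## 4 Examples

We evaluate the bounds on a toy class and on the kernel model behind Eq.(1).

### 4.1 A Toy Class

The following class was used by [Daniely *et al.*, 2015] to separate different empirical risk minimizers. Let $k\ge5$, $r=\lfloor\log_2(k-1)\rfloor$ and $\mathcal X=[r]$. Give each $I\subseteq[r]$ its own positive label $y_I$. Let $h_I$ equal $k$ on $I$ and $y_I$ elsewhere.

A single positive label identifies the hypothesis. Hence there is no two-dimensional pseudo-cube, even with the label $k$ allowed, and $\bar d=d_N=d_{DS}=1$.

For $s\le r$, the hypotheses with $I\subseteq[s]$ satisfy Definition 1 on $s$ points with lists of size $2^{s-1}$. Together with Eq.(2), this gives $v_2\ge2$ and $v_\ell\asymp\log(2\min(\ell,k))$. Taking $\ell=n$ in Theorem 1 and $\ell=\lceil n^{1/4}\rceil$ in Eq.(6), we obtain

$$\mathcal M(\mathcal H;n,n)\asymp\sqrt{\frac{\log(2\min(k,n))}{n}}.$$

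The supervised rate for this class is $1/\sqrt n$ (Appendix F).

### 4.2 Kernel Discriminant Functions

Consider $F_W(x,y)=\langle W\varphi(x),\mathbf z_y\rangle$ with unit codewords $\mathbf z_y$, $\|\varphi(x)\|\le\alpha$ and $\|W\|_F\le\beta$. Let $h_W(x)=y$ if the score of $y$ exceeds all others by at least $\rho>0$, and $h_W(x)=*$ if no label does. Then $R(h_W)$ is the margin error of $W$. Put $B=\max(1,\alpha\beta/\rho)$.

Suppose that the patterns in $[k]^d$ on some $d$ points contain a pseudo-cube. Present these points in order to the multi-class perceptron. At each step, two labels are consistent with the earlier answers, so we can force $d$ mistakes. Each update $(\mathbf z_y-\mathbf z_{\hat y})\varphi(x)^\top$ raises the squared norm of the iterate by at most $4\alpha^2$. It raises the inner product with a $W$ realizing the final pattern by at least $\rho$. Thus $d\rho\le2\alpha\beta\sqrt d$, and $\bar d,d_{DS}\le4B^2$.

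Theorem 1 with $\ell=n$ and Eq.(2) now give

$$\mathbb E R(\hat f)\le\inf_WR(h_W)+CB\sqrt{\frac{\log(2\min(k,n))}n}.$$

For fixed $B$ in the scheme of Eq.(1), the excess is $O\big(\sqrt{\log k}\,\max\{n_1^{-1/2},\dots,n_{k-1}^{-1/2},n_u^{-1/2}\}\big)$. The extra term $\sum_ie^{-n_i}$ is absorbed whenever this bound is nontrivial.

## 5 Conclusion

We have characterized the minimax rate of MPU learning for every non-degenerate hypothesis class. Missing negative labels contribute one extra term, described by the detection dimension. With equal sample sizes, the worst-case loss against full supervision has order $\sqrt{k\log k}$. The characterization takes the worst case over class priors and does not address computation.

## A Proof of Lemma 1

We begin with three tools that are also used in Appendix C. The fingerprint construction follows the hypergraph container method, in particular the hard-core version of [Campos and Samotij, 2024]. Counting shattered sets to disambiguate a partial class is due to [Alon *et al.*, 2021].

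Let $\mathcal F$ be a nonempty class of partial maps with Natarajan dimension at most $d\ge1$, using at most $\ell$ labels at each point. A finite set $S$ of labeled points is *realizable* if it lies in the graph of some $f\in\mathcal F$. Write $S+z=S\cup\{z\}$, and let $m=dq$.

**Fingerprints.** A *potential of height* $\Lambda\ge d$ is a function $\Phi$ with values in $[0,\Lambda]$ on realizable sets and $-\infty$ on all other finite sets. For a tolerance $\delta\in(0,1]$, the *container* of a realizable $S$ is

$$u(S)=\{z:\Phi(S+z)\ge\Phi(S)-\delta\}.$$

A *fingerprint* in a sequence $z_1,\dots,z_m$ is a realizable subsequence in which each term lies outside the container of the preceding terms. Subsequences are distinguished by their indices, and the empty one is a fingerprint.

Each term lowers $\Phi$ by more than $\delta$, so a fingerprint has length at most $M=\Lambda/\delta$. The number of subsequences of length at most $M$ is bounded by

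$$\sum_{i\le M}\binom mi\le q^M(1+1/q)^m\le(eq)^M. \tag{7}$$

Suppose that the $z_t$ are drawn independently from $\nu$, independently of $\Phi$. Then, for every $f\in\mathcal F$,

$$\mathbb E\min_{S\text{ fingerprint}}\nu(f\setminus u(S))\le M/m. \tag{8}$$

To see this, start from $S_0=\emptyset$ and append $z_{t+1}$ to $S_t$ exactly when $z_{t+1}\in f\setminus u(S_t)$. Every $S_t$ is a fingerprint, and $\sum_{t<m}\mathbb E\,\nu(f\setminus u(S_t))=\mathbb E|S_m|\le M$.

**Growth.** Let $z_1,\dots,z_m$ be independent with law $\nu$, and let $S$ range over a fixed finite set $\mathcal S$. Suppose that numbers $N_t^S\in[1,e^K]$ and $[0,1]$-valued functions $w_t^S$ are determined by $z_1,\dots,z_t$, and that

$$N_{t+1}^S\ge N_t^S\big(1+w_t^S(z_{t+1})\big).$$

Then

$$\mathbb E\max_{S\in\mathcal S}\frac1m\sum_{t=0}^{m-1}\nu(w_t^S)\le\frac{2(K+\log|\mathcal S|)}m. \tag{9}$$

Indeed, $1/(1+w)\le1-w/2$ on $[0,1]$. Hence $\exp\big(\frac12\sum_{i<t}\nu(w_i^S)\big)/N_t^S$ is a supermartingale with initial value at most 1. It follows that $\mathbb E\exp\big(\frac12\sum_{t<m}\nu(w_t^S)\big)\le e^K$. Summing over $S$ and applying Jensen's inequality gives Eq.(9).

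**The cube potential.** Draw $x_1,\dots,x_m$ independently from a distribution $Q$ on $\mathcal X$. Let $N_t(S)$ count the choices of a set $I\subseteq[t]$ and a two-element label set for each $i\in I$ such that all $2^{|I|}$ resulting labelings of $(x_i)_{i\in I}$ are realizable together with $S$. Only $|I|\le d$ can occur, so $1\le N_t(S)\le(eq\ell^2)^d$ for realizable $S$. Thus

$$\Psi(S)=\frac1m\sum_{t=0}^{m-1}\log N_t(S)$$

is a non-increasing potential of height $d\log(eq\ell^2)$.

Call $x$ *ambiguous for* $S$ if two different labels $y$ satisfy $\Psi(S+(x,y))\ge\Psi(S)-1/4$. For a fixed finite family $\mathcal S$ of realizable sets, we claim that

$$\mathbb E\max_{S\in\mathcal S}Q(x\text{ is ambiguous for }S)\le\frac{4\big(d\log(eq\ell^2)+\log|\mathcal S|\big)}m. \tag{10}$$

Let $w_t^S(x)$ be the maximum, over $y\ne y'$, of the fraction of the choices counted by $N_t(S)$ that are counted by both $N_t(S+(x,y))$ and $N_t(S+(x,y'))$. Set it to 0 if there is no such pair of labels. When $x=x_{t+1}$, each of these choices extends by the index $t+1$ and the pair $\{y,y'\}$. So the growth condition holds.

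If $x$ is ambiguous, then $1-a\le-\log a$ shows that each of its two labels removes at most a quarter of the choices, on average over $t$. Hence $\frac1m\sum_tw_t^S(x)\ge1/2$. Markov's inequality and Eq.(9) give Eq.(10).

**The labelers.** Apply these tools to $\mathcal F=\{h\cap L:h\in\mathcal H\}$, with $d=d_N$, $\nu=\mu$ and $Q$ the marginal of $\mu$. Use $m$ examples to define $\Phi=\Psi$, and take $\delta=1/4$, so that $M=4d\log(eq\ell^2)$.

Let $\mathcal S$ consist of all realizable subsequences of length at most $M$ of the other $m$ examples. It contains all fingerprints and is independent of $\Psi$. For $S\in\mathcal S$, let $g_S(x)$ be the least $y$ with $(x,y)\in u(S)$, or 1 if there is none.

If $(x,y)\in f\setminus g_S$, then either $(x,y)\notin u(S)$ or $x$ is ambiguous for $S$. Eqs.(7), (8) and (10) prove the lemma for $\mathcal G=\{g_S:S\in\mathcal S\}$. ∎

## B Proof of Lemma 2

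We refine the cover-and-menu scheme of [Cohen *et al.*, 2025]. Building a cover by running a realizable learner on subsamples goes back to [Hopkins *et al.*, 2022]. Write $d=d_{DS}$.

We use the following theorem of [Pabbaraju, 2026]: the one-inclusion hypergraph of a finite class of DS dimension $d$ has an orientation with out-degree at most $d$. Apply it to the all-positive patterns on the training points and the test point. The leave-one-out argument [Daniely and Shalev-Shwartz, 2014] then gives a rule $T\mapsto g_T$ whose expected error on $r\ge0$ examples is at most $d/(r+1)$. This holds for every distribution supported on the positive part of the graph of some $h\in\mathcal H$.

**Merging menus.** Let $\mathcal L$ be a finite family of menus of size $s$, and let $b>1$ and $\theta\in(0,1]$. From $m$ fresh examples we construct a menu $L$ of size at most $s/\theta$ such that

$$\mathbb E\,\mu(F\setminus L)\le\frac{m^{-1}\log|\mathcal L|+b\theta}{\log b}\qquad\text{for every }F\in\mathcal L. \tag{11}$$

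Give each member of $\mathcal L$ weight 1. In each round, the current menu consists of the labeled points covered by at least a $\theta$ fraction of the total weight. It has size at most $s/\theta$. If the next example lies outside it, multiply by $b$ the weight of every member containing that example.

The total weight grows by a factor of at most $1+b\theta$ per round. If $F$ is promoted $r$ times, then $b^r\le|\mathcal L|e^{mb\theta}$. Returning the menu of a uniformly random round gives Eq.(11).

**A first menu.** Let $s=\lfloor\log_2(m/d)\rfloor-1\ge1$. From the first $m$ examples, take disjoint blocks of sizes $2^td$ for $t\in[s]$. Let $\mathcal L$ consist of all unions $g_{T_1}\cup\dots\cup g_{T_s}$, where $T_t$ is a realizable subsequence of block $t$ of length at most $4d$. By Eq.(7), $\log|\mathcal L|\le Cds^2$.

Fix $h$. Choose $T_t$ to be the first $4d$ examples of block $t$ that lie in $h\setminus\bigcup_{i<t}g_{T_i}$, or all of them if there are fewer. Let $p_t=\mu(h\setminus\bigcup_{i\le t}g_{T_i})$. Given the earlier blocks, the number $N$ of eligible examples is binomial with parameters $2^td$ and $p_{t-1}$. Therefore

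$$\mathbb E[p_t\mid\text{earlier blocks}]\le p_{t-1}\Big(\frac14+\mathbb E\frac d{N+1}\Big)\le\frac{p_{t-1}}4+2^{-t}.$$

By induction, $\mathbb Ep_s\le2^{1-s}\le8d/m$.

Apply Eq.(11) with $b=e^{s^2}$ and $\theta=d/(mb)$. This gives a menu $L^\circ$ of size at most $e^{Cs^2}$ with $\mathbb E\,\mu(h\setminus L^\circ)\le Cd/m$.

**Shrinking the menu.** Apply Lemma 1 to $L^\circ$ with $q=\lfloor m/d_N\rfloor\ge2^s$, using at most $2m$ fresh examples. Since $\log^4(eq)\le C\sqrt q$, the resulting family satisfies

$$\log|\mathcal G|\le C\sqrt{d_Nm},\qquad\mathbb E\min_{g\in\mathcal G}\mu(h\setminus g)\le C\big(\sqrt{d_N/m}+d/m\big).$$

Labelers are menus of size 1. On the last $m$ examples, apply Eq.(11) to $\mathcal G$ with $b=e$ and $\theta=1/\ell$. The result is $L_\ell$. ∎

## C Proof of Lemma 3

Map each $h$ to the partial map that equals $-$ where $h(x)=k$, equals $+$ where $h(x)\in L(x)$, and is undefined elsewhere. The resulting binary class $\mathcal F$ has Natarajan dimension at most $v=v_\ell$. Let $\nu$ be the law of $x\sim P_X$ paired with an independent uniform sign.

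**Nested potentials.** Put $m_j=vq_j$ and $\delta_j=2^{-j-4}$. For each $j\in[J]$, take independent samples $X_j\sim P_X^{m_j}$ and $Z_j\sim\nu^{m_j}$. This uses at most $Cvq_J$ examples. Let $\Psi_j$ be the cube potential of $X_j$.

We define potentials $\Phi_j$ recursively. The containers $u_j$ refer to $\Phi_j$ with tolerance $\delta_j$, and the *$j$-fingerprints* are the corresponding fingerprints in $Z_j$. Let $\mathcal T_{j,t}(S)$ be the set of $j$-fingerprints $T$ within the first $t$ terms of $Z_j$ for which $S\cup T$ is realizable. Set $\Phi_1=\Psi_1$ and

$$\Phi_j(S)=\Psi_j(S)+\frac1{m_{j-1}}\sum_{t=0}^{m_{j-1}-1}\log|\mathcal T_{j-1,t}(S)|,\qquad j\ge2. \tag{12}$$

The map $u_j$ does not depend on $Z_j$. Both terms of Eq.(12) are non-increasing in $S$, so adding a point of $u_j(S)$ lowers each by at most $\delta_j$.

Define $K_0=0$, $\Lambda_j=v\log(4eq_j)+K_{j-1}$ and $K_j=(\Lambda_j/\delta_j)\log(eq_j)$. Let $\mathcal S_j$ be the family of realizable subsequences of $Z_j$ of length at most $\Lambda_j/\delta_j$, which depends only on $Z_j$. By induction and Eq.(7):

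- $\Phi_j$ is a potential of height $\Lambda_j$;
- $\mathcal S_j$ contains all $j$-fingerprints;
- $\log|\mathcal S_j|\le K_j\le v2^{Cj^2}$.

A set of labeled points has a *conflict* at $x$ if it contains both $(x,+)$ and $(x,-)$. Let $\kappa_j$ be the largest $P_X$-mass of the conflicts of $u_j(S)$ over $S\in\mathcal S_j$. Conflicts are ambiguous for $\Psi_j$, so Eq.(10) gives

$$\mathbb E\kappa_j\le2^{Cj^2}/q_j. \tag{13}$$

**Passing to a coarser level.** For $j\ge2$ and $S\in\mathcal S_j$, let $w_t^S(z)$ be the fraction of $T\in\mathcal T_{j-1,t}(S)$ such that $z\notin u_{j-1}(T)$ and $(S\cup T)+z$ is realizable. If $z$ is term $t+1$ of $Z_{j-1}$, every such $T$ extends to a new member of $\mathcal T_{j-1,t+1}(S)$. So the growth condition holds with $N_t^S=|\mathcal T_{j-1,t}(S)|$.

Let $\bar w^S$ be the average of $w_t^S$ over $t$, and put $\zeta_j=\max_{S\in\mathcal S_j}\nu(\bar w^S)$. Applying Eq.(9) conditionally on all samples other than $Z_{j-1}$ gives

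$$\mathbb E\zeta_j\le\frac{2(K_{j-1}+K_j)}{m_{j-1}}\le\frac{2^{Cj^2}}{q_{j-1}}. \tag{14}$$

Define a random *parent* $T$ of $S$ by choosing $t\in\{0,\dots,m_{j-1}-1\}$ uniformly and then $T\in\mathcal T_{j-1,t}(S)$ uniformly. If $z\in u_j(S)$, then Eq.(12) and $1-a\le-\log a$ show that $(S\cup T)+z$ is unrealizable with probability at most $\delta_j$. Hence

$$\Pr\big(z\notin u_{j-1}(T)\big)\le\delta_j+\bar w^S(z)\qquad\text{for }z\in u_j(S). \tag{15}$$

**Nearly nested sets.** Fix the samples, and let $f\in\mathcal F$ be the image of $h$. Let $S_J$ be a $J$-fingerprint minimizing $\nu(f\setminus u_J(S))$. Successively let $S_{j-1}$ be a random parent of $S_j$, and put $\phi_j(z)=\Pr(z\in u_j(S_j))$. By Eq.(15) and Markov's inequality,

$$\nu(\phi_j-\phi_{j-1}\ge2\delta_j)\le\zeta_j/\delta_j. \tag{16}$$

Take $r_j=\lceil\delta_j^{-2}\log q_j\rceil$ independent copies of $S_j$. Let $\tilde\phi_j(z)$ be the fraction of their containers that contain $z$, and set

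$$U_j=\{z:\tilde\phi_j(z)\ge1-2^{-j-1}\}.$$

By Hoeffding's inequality, $|\tilde\phi_j(z)-\phi_j(z)|>\delta_j$ has probability at most $2/q_j$. The thresholds at levels $j$ and $j-1$ differ by $8\delta_j$. If $z\in U_j\setminus U_{j-1}$ and neither level has such a deviation at $z$, then $\phi_j(z)-\phi_{j-1}(z)\ge5\delta_j$. Eqs.(14) and (16) therefore give

$$\mathbb E\,\nu(U_j\setminus U_{j-1})\le2^{Cj^2}/q_{j-1}. \tag{17}$$

All thresholds are at least $3/4$. A conflict of $U_j$ is thus a conflict of at least half of the sampled containers, so the conflicts of $U_j$ have mass at most $2\kappa_j$.

**The detectors.** Let $a_0\equiv+$. Put $a_j(x)=y$ if $y$ is the unique sign with $(x,y)\in U_j$, and $a_j(x)=a_{j-1}(x)$ if there is no unique such sign. Let $A_j=\{a_j=-\}$.

Suppose that $j\ge2$ and $a_j(x)\ne a_{j-1}(x)$. Then $(x,a_j(x))\in U_j\setminus U_{j-1}$, or $U_{j-1}$ has a conflict at $x$. Consequently

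$$P_X(A_j\triangle A_{j-1})\le2\nu(U_j\setminus U_{j-1})+2\kappa_{j-1}.$$

By Eqs.(13) and (17), the expectation is at most $2^{Cj^2}/q_{j-1}\le Cq_j^{-1/2}$. For $j=1$ the required bound is trivial.

Since $U_J=u_J(S_J)$, we have $\xi\le2\nu(f\setminus U_J)+\kappa_J$. Eqs.(8) and (13) give $\mathbb E\xi\le2^{CJ^2}/q_J\le Cq_J^{-3/4}$.

Finally, let $\mathcal A_j$ contain every detector that this rule produces from any choice of $r_i$ members of $\mathcal S_i$, with repetition, for $i\le j$. This family is computed without knowing $h$ or $P$, and

$$\log|\mathcal A_j|\le\sum_{i\le j}r_iK_i\le v2^{Cj^2}\le Cvq_j^{1/8}.\qquad∎$$

## D Proof of Theorem 1

The proof is a chaining argument. For fully supervised binary partial classes, chaining was used by [Zou, 2026], building on the approximate disambiguations of [Alon *et al.*, 2026].

If $J$ does not exist, then $\varepsilon\ge c$ and the claim is trivial. Otherwise $d_Nq_J\le c_0n_l$, $v_\ell q_J\le c_0n$ and $d_{DS}\le\sqrt{c_0}\,n_l$, so all three lemmas have enough data. The choice of $J$ and $c_0$ also gives

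$$\varepsilon\le q_J^{-1/2},\qquad q_J^{-3/4}\le C\varepsilon,\qquad\sum_{j\le J}\lambda_j\le\tfrac12,\qquad\sum_{j\le J}\lambda_jq_j^{-1/2}\le C\varepsilon. \tag{18}$$

Fix $h$ with $R(h)\le\inf_{\mathcal H}R+\varepsilon$. Let $g_j^\circ\in\mathcal G_j$ attain $\eta_j=\min_{g\in\mathcal G_j}\mu(h\setminus g)$, and put $\eta_0=1$. Lemmas 1 and 2 give $\log|\mathcal G_j|\le Cd_Nq_j^{1/8}$ and $\mathbb E\eta_j\le C(q_j^{-3/4}+\varepsilon)$. Hence

$$\mathbb E(\eta_j+\eta_{j-1})\le Cq_j^{-1/2},\qquad\mathbb E\eta_J\le C\varepsilon,\qquad\mathbb E\,\mu(h\setminus L_\ell)\le C\varepsilon. \tag{19}$$

**No chain is overrated.** For $\psi\in\{-1,0,1\}$ and $0<\lambda\le1/2$, we have $e^{\lambda\psi-\lambda^2|\psi|}\le1+\lambda\psi$. Consider $N$ fixed functions with these values and the empirical measure $\hat\nu$ of $m$ independent draws from $\nu$. Each function satisfies $\mathbb E\exp\big(\lambda m(\hat\nu\psi-\nu\psi-\lambda\hat\nu|\psi|)\big)\le1$, so

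$$\mathbb E\max_\psi\big[\hat\nu\psi-\nu\psi-\lambda\hat\nu|\psi|\big]_+\le\frac{\log(N+1)}{\lambda m}.$$

Write the indicators of $A_J$ and $G_J$ as sums of their increments. Conditionally on the families, apply the last inequality at each level, with $\lambda=\lambda_j$, to each of the three terms of Eq.(3). This gives

$$\mathbb E\max_{\mathbf c}\big[\hat V(\mathbf c)-1+R(f_{\mathbf c})\big]_+\le C\sum_{j\le J}\Big(\frac{v_\ell}n+\frac{d_N}{n_l}\Big)\frac{q_j^{1/8}}{\lambda_j}\le C\varepsilon. \tag{20}$$

**Some chain scores well.** Take the detectors $A_j$ that Lemma 3 provides for $h$, and write $A=A_J$. Summing the increments gives $\mathbb EP_X(A_j\triangle A)\le Cq_{j+1}^{-1/2}$ for $0\le j\le J$. The measure $P^+=\pi\mu$ has its $\mathcal X$-marginal bounded by $P_X$.

Put $D=h\setminus A$, $H_j=g_j^\circ\setminus A$, $H_0=\emptyset$ and $b_j=P^+(H_j)-P^+(D)$. Since $P^+(D\setminus H_j)\le\eta_j$,

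$$b_j\ge-\eta_j,\qquad P^+(H_j\triangle D)\le b_j+2\eta_j.$$

Let $\tau$ be the first $j\in[J]$ with $b_j>0$, or $J$ if there is none. Let $\mathbf c$ be the chain with detectors $A_j$ and labelers $g_j=g^\circ_{\min(j,\tau)}$. It is admissible because the families $\mathcal G_j$ increase.

The sets $G_j$ and $H_{\min(j,\tau)}$ differ only over $A_j\triangle A$, and $b_j\le0$ for $j<\tau$. Therefore

$$P^+(G_j\triangle G_{j-1})\le2\eta_j+2\eta_{j-1}+P_X(A_j\triangle A)+P_X(A_{j-1}\triangle A)+\mathbf 1_{j=\tau}[b_\tau]_+.$$

Let $V$ denote Eq.(5) with the true measures. By Lemma 3 and Eqs.(18) and (19), the penalty in $V(\mathbf c)$ is at most $\lambda_\tau[b_\tau]_++Y$, where $Y\ge0$ and $\mathbb EY\le C\varepsilon$. The accuracy of the chain is

$$1-R(f_{\mathbf c})=P(y=k,\ x\in A)+P^+(D)+b_\tau\ge1-R(h)-\xi-\mu(h\setminus L_\ell)+b_\tau.$$

By the definition of $\tau$, we have $b_\tau-\lambda_\tau[b_\tau]_+\ge-\eta_J$. It follows that

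$$\mathbb E\big[1-R(h)-V(\mathbf c)\big]_+\le\mathbb E\big(\xi+\mu(h\setminus L_\ell)+\eta_J+Y\big)\le C\varepsilon. \tag{21}$$

The chain $\mathbf c$ is independent of the held-out data. By Eq.(18), $\hat V(\mathbf c)$ is a sum of two empirical means of functions bounded by an absolute constant. Thus

$$\mathbb E|\hat V(\mathbf c)-V(\mathbf c)|\le C/\sqrt n\le C\varepsilon.$$

The selected chain scores at least $\hat V(\mathbf c)$. Together with Eqs.(20) and (21), this gives $\mathbb E[R(\hat f)-R(h)]_+\le C\varepsilon$. ∎

## E Proof of Theorem 2

We use Assouad's argument. Let $P_\sigma$, $\sigma\in\{\pm1\}^p$, be distributions with a common $\pi$, each having a Bayes rule in $\mathcal H$. Suppose that:

- every classifier determines a guess of $\sigma$, and each wrong sign adds at least $\gamma/(2p)$ to its excess risk;
- flipping one sign changes the law of the data by Kullback–Leibler divergence at most $1/2$.

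By Pinsker's inequality, each sign of a uniform $\sigma$ is guessed wrongly with probability at least $1/4$. The minimax excess risk is therefore at least $\gamma/8$.

**The detection term.** Let $p=\lfloor v_\ell/2\rfloor$. Take $2p$ of the points and lists in Definition 1, and write $\ell_i=|L_i|\ge1$. Put $s_{2i-1}=\sigma_i$, $s_{2i}=-\sigma_i$ and $\gamma=\frac1{12}\min\{1/\ell,\sqrt{p/n}\}$. For $\omega\in\{0,1\}$, define

$$P_\sigma(x_i,k)=\frac1{2p}\Big(\frac1{\ell_i+1}+\gamma s_i\Big),\qquad P_\sigma(x_i,y)=\frac1{2p}\Big(\frac1{\ell_i+1}-\frac{\omega\gamma s_i}{\ell_i}\Big)\quad(y\in L_i). \tag{22}$$

Since $\sum_is_i=0$, these are probability distributions with a common $\pi\ge1/2$.

The best label at $x_i$ is $k$ if $s_i=1$, and any member of $L_i$ if $s_i=-1$. By Definition 1, $\mathcal H$ contains a Bayes rule. Deciding wrongly whether to predict $k$ at $x_{2i-1}$ costs at least $\gamma/(2p)$.

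If $\omega=0$, then $\mu$ does not depend on $\sigma$. If $\omega=1$, then $P_X$ does not. Choose $\omega$ so that only the smaller sample, of size $n$, depends on $\sigma$.

The probabilities in the law of one example of that sample are fixed base values multiplied by factors in $[1-2\gamma,1+2\gamma]$. Flipping one sign affects base mass at most $2/p$. The $\chi^2$ divergence per example is thus at most $64\gamma^2/p$, and the total Kullback–Leibler divergence is at most $64n\gamma^2/p\le1/2$. This proves the third bound.

The other two bounds are standard supervised arguments [Daniely *et al.*, 2015; Daniely and Shalev-Shwartz, 2014]. We use them with $\pi=1$ and a fixed marginal, so that neither the prior nor the unlabeled data is informative.

**The Natarajan term.** Put the uniform distribution on the $p=d_N$ points of a positive cube. Give the two labels at point $i$ conditional probabilities $(1\pm\gamma\sigma_i)/2$, where $\gamma=\frac1{12}\min\{1,\sqrt{p/n_l}\}$. The same computation verifies both conditions.

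**The DS term.** Take a positive pseudo-cube on $d=d_{DS}$ points, and fix a value attained by its last coordinate. Label the points by a uniformly random pattern with that value, so that $\inf_{\mathcal H}R=0$. Give each of the first $d-1$ points mass $a=\min\{1/(d-1),1/(2n_l)\}$, and give the remaining mass to the last point.

Each of the first $d-1$ points is absent from the labeled sample with probability at least $1/2$. Given all other coordinates, its label is uniform on at least two values. The expected error is therefore at least $(d-1)a/4$, which proves the second bound.

If a dimension is infinite, the same constructions apply with arbitrarily many points. ∎

## F Proofs of Theorems 3 and 4

**Theorem 3.** Let $\Gamma$ be the maximum in Eq.(6), and let $\ell'$ be the least integer with $\sqrt{v_{\ell'}/n}\ge1/\ell'$. If $\ell'=1$, then $\Gamma=1$ and the upper bound is trivial. Otherwise $\ell=\ell'-1$ satisfies $\sqrt{v_\ell/n}\le\Gamma$ and $1/\ell\le2/\ell'\le2\Gamma$. Theorem 1 then gives the upper bound.

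Theorem 2 bounds $\mathcal M$ from below by each term whose dimension is at least 2. Since $v_2\ge2$, it also gives $\mathcal M\ge c/\sqrt n$. This covers the terms whose dimension is 1. ∎

**Theorem 4.** Theorem 1 with $\ell=m$ and Eq.(2) give

$$\mathcal M(\mathcal H;m,m)\le C\min\big\{1,\sqrt{\bar d\log k/m}\big\}.$$

The same bound holds for $\mathcal M_{\rm eq}(\mathcal H,m)$. It is trivial if $m<16\log k$. Otherwise the simulation after Theorem 1 has $n_l\ge cm$ and extra term at most $ke^{-m}\le m^{-1/2}$.

The cube argument of Appendix E, with the label $k$ allowed, applies to supervised data for every $p\ge1$. It gives $\mathcal M_{\rm sup}(\mathcal H,N)\ge c\min\{1,\sqrt{\bar d/N}\}$. Both upper bounds follow.

For the lower bounds, take the class of Section 4.1. A supervised learner can regard all $k$ labels as positive, add an unused negative label, and drop the labels from half of its sample. All dimensions of this new problem equal 1. Theorem 1 with $\ell=N$ therefore gives $\mathcal M_{\rm sup}(\mathcal H,N)\le C/\sqrt N$.

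For MPU learning, use Eq.(22) with $p=\lfloor r/2\rfloor$, $L_i=[k-1]$ and $\omega=0$. Every class has prior $1/k$, and every positive class is uniform on the $2p$ points for all $\sigma$. The labeled data and the priors are thus uninformative in both sampling schemes.

For $m\ge k^2r$, both MPU risks are at least $c\sqrt{r/m}$. Since $r\asymp\log k$, dividing by the supervised bounds with $N=km$ and $N=2m$ completes the proof. ∎

## References

[Alon *et al.*, 2021] N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. In *FOCS*, 2021.

[Alon *et al.*, 2026] N. Alon, S. Hanneke, S. Moran, and T. Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.

[Brukhim *et al.*, 2022] N. Brukhim, D. Carmon, I. Dinur, S. Moran, and A. Yehudayoff. A characterization of multiclass learnability. In *FOCS*, 2022.

[Campos and Samotij, 2024] M. Campos and W. Samotij. Towards an optimal hypergraph container lemma. arXiv:2408.06617, 2024.

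[Cohen *et al.*, 2025] A. Cohen, L. Erez, S. Hanneke, T. Koren, Y. Mansour, S. Moran, and Q. Zhang. Sample complexity of agnostic multiclass classification: Natarajan dimension strikes back. Preprint, 2025.

[Daniely and Shalev-Shwartz, 2014] A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. In *COLT*, 2014.

[Daniely *et al.*, 2015] A. Daniely, S. Sabato, S. Ben-David, and S. Shalev-Shwartz. Multiclass learnability and the ERM principle. *Journal of Machine Learning Research*, 16, 2015.

[du Plessis *et al.*, 2014] M. C. du Plessis, G. Niu, and M. Sugiyama. Analysis of learning from positive and unlabeled data. In *NIPS*, 2014.

[Haussler and Long, 1995] D. Haussler and P. M. Long. A generalization of Sauer's lemma. *Journal of Combinatorial Theory, Series A*, 71, 1995.

[Hopkins *et al.*, 2022] M. Hopkins, D. M. Kane, S. Lovett, and G. Mahajan. Realizable learning is all you need. In *COLT*, 2022.

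[Li *et al.*, 2025] Z. Li, M. Wei, P. Ying, and X. Xu. ESA: Example sieve approach for multi-positive and unlabeled learning. In *WSDM*, 2025.

[Mansouri and Ben-David, 2025] F. Mansouri and S. Ben-David. Learning from positive and unlabeled examples: Finite size sample bounds. arXiv:2507.07354, 2025.

[Niu *et al.*, 2016] G. Niu, M. C. du Plessis, T. Sakai, Y. Ma, and M. Sugiyama. Theoretical comparisons of positive-unlabeled learning against positive-negative learning. In *NIPS*, 2016.

[Pabbaraju, 2026] C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.

[Shu *et al.*, 2020] S. Shu, Z. Lin, Y. Yan, and L. Li. Learning from multi-class positive and unlabeled data. In *ICDM*, 2020.

[Xu *et al.*, 2017] Y. Xu, C. Xu, C. Xu, and D. Tao. Multi-positive and unlabeled learning. In *IJCAI*, pages 3182–3188, 2017.

[Zhang *et al.*, 2020] Y.-J. Zhang, P. Zhao, L. Ma, and Z.-H. Zhou. An unbiased risk estimator for learning with augmented classes. In *NeurIPS*, 2020.

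[Zhang *et al.*, 2025] M. Zhang, J. Li, C. Hua, and Y. Yang. Cost-sensitive unbiased risk estimation for multi-class positive-unlabeled learning. arXiv:2510.25226, 2025.

[Zou, 2026] L.-Y. Zou. The optimal sample complexity of agnostic PAC learning for partial concept classes. arXiv:2611.27946, 2026.
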